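# Out-Degree Knowledge Makes the Price of Differential Privacy Logarithmic in Online Optimization Over Uncertain Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu, Xu, Guan and Wu give a regret bound of order $\sqrt T/\varepsilon^2$ for $\varepsilon$-differentially private online optimization over time-varying directed networks whose agents know their out-degrees. We determine how far this tradeoff can be improved against an outside eavesdropper who records every message but sees neither the link states nor the agents' decisions. We assume that links are independent, that every round's graph is strongly connected, and that in every round the links with probabilities in $[p,1-p]$ form a connected graph. The agents know $p$ but not the probabilities. For $n\ge3$ agents, Lipschitz convex costs fixed in advance, and $T$ above a polynomial in $n$, $1/p$ and the dimension, the minimax regret is $\Theta(\min\{nT,\ n^{3/2}\sqrt T+(n/p)\log(1/\varepsilon)\})$ with absolute constants. The algorithm needs no pre-shared secret and no computational assumption. If out-degrees are withheld, or the graphs are disclosed to the eavesdropper, or the graph is frozen in time, every private algorithm has regret $\Omega(\min\{nT,1/\varepsilon\})$.**

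***Index Terms*—Distributed online optimization, differential privacy, minimax regret, out-degree, time-varying directed networks.**

## I. Introduction

In distributed online optimization, each agent sees its own stream of costs and is judged by the costs of the whole network. The agents must therefore communicate, and their messages may expose their costs. Zhu, Xu, Guan and Wu [1] address this with differential privacy [2]. Their agents broadcast estimates perturbed by Laplace noise and use their out-degrees to balance a time-varying directed network. Their regret bounds scale as $\sqrt T/\varepsilon^2$ for convex costs and $(\log T)/\varepsilon^2$ for strongly convex costs.

For a single learner with public decisions, the price of privacy can be made additive. This was shown for linear costs in [3]. Recently, Asi et al. [4] obtained $\widetilde O(\sqrt T+1/\varepsilon)$ for convex costs in fixed dimension, which is optimal in that model up to logarithms. In networks, noise can be reduced or avoided if the agents are supplied with secret seeds [5], zero-sum keys [6] or an encryption key [7]. The agents of [1] have none of these.

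They do know their out-degrees. In [1] this assumption is motivated by the impossibility theorem of Hendrickx and Tsitsiklis [8]. That theorem concerns deterministic anonymous agents, whereas private agents are randomized and can draw labels and flood their messages. The assumption thus looks dispensable.

We show that it can change the price of privacy exponentially. In every round,
$$\sum_{i=1}^n\big(d_i^{\rm out}(t)-d_i^{\rm in}(t)\big)=0 .$$
Agent $i$ knows the $i$-th term without anyone transmitting it. When links fluctuate out of the eavesdropper's sight, these terms are imperfect secret shares of zero, renewed in every round.

Extracting keys from correlated observations is a classical idea [9], [10], as is obtaining secrecy from a feature of the network such as anonymity [11]. To our knowledge, out-degrees have not been used in this way, and the resulting tradeoff has not been determined. Two difficulties arise. First, the key accumulates slowly, and compressing the gradients to fit it would multiply the $\sqrt T$ term (compare [12]). Second, a lower bound must cover agents whose observations are secretly correlated.

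Our contributions, in the model of Sections III and IV, are the following.

- We construct an algorithm whose transcript is $\varepsilon$-private even if all costs of all agents are changed. Privacy adds $O((n/p)\log(1/\varepsilon))$ to its regret, together with a term polynomial in $n,d,1/p,\log T$, where $d$ is the dimension. The leading term $4n^{3/2}\sqrt T$ depends on neither $d$ nor $p$, and no smoothness is needed.
- We prove matching lower bounds for every algorithm that is private for all admissible link probabilities, even if it protects only one cost function at a time.
- We show that the price is at least of order $\min\{nT,1/\varepsilon\}$ without out-degrees, without hidden links, or without time variation.
- For strongly convex costs on a ball, we obtain regret $O(\log T+\log(1/\varepsilon))$ when the other parameters are fixed. The dependence on $\varepsilon$ is again optimal.

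Sections II and III fix notation and background. Section IV gives the network model and the algorithm. Section V states the results, Section VI proves them, and Section VII concludes.

## II. Preliminaries

We write $\|\mathbf x\|$ for the Euclidean norm, $x^\ell$ for the $\ell$-th coordinate, and $\mathcal B$ for the closed unit ball of $\mathbb R^d$. For $M\succeq0$, let $\|\mathbf x\|_M^2=\mathbf x^{\mathsf T}M\mathbf x$. The two-element field is $\mathbb F_2$, and $\mathrm{TV}$ is total variation distance. Constants hidden in $O,\Omega,\Theta$ are absolute unless parameters are said to be fixed.

*Convex Functions:* The subdifferential of $f$ at $\mathbf x$ is $\partial f(\mathbf x)$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex.

*Graph Theory:* The network in round $t$ is a directed graph $\mathcal G(t)$ on $\{1,\dots,n\}$ without loops. A link $(i,j)$ means that $j$ hears $i$. The degrees of agent $i$ are $d_i^{\rm in}(t)$ and $d_i^{\rm out}(t)$.

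Throughout, $n\ge3$, $0<\varepsilon\le1$ and $0<p\le1/4$.

## III. Background: Regret and Privacy

### A. Distributed Online Optimization

In round $t\le T$, agent $i$ chooses $\mathbf x_i(t)\in\mathbb R^d$ and then learns its cost $f_i^t$ and its out-degree. It broadcasts one message and receives the messages of its in-neighbors. Messages may be arbitrarily long or real-valued. The agents have independent private coins and no initial shared secret. They know their labels and $n,d,T,p,\varepsilon$.

The expected regret of agent $j$ is
$$\overline{\mathcal R}_j=\mathbb E\sum_{t=1}^T\sum_{i=1}^n f_i^t(\mathbf x_j(t))-\min_{\mathbf u\in\mathcal B}\sum_{t=1}^T\sum_{i=1}^n f_i^t(\mathbf u).$$

### B. Differential Privacy

The *transcript* $\Pi$ lists every message with its sender and round. The eavesdropper sees $\Pi$, knows the law of the network, and has unlimited computing power. It is not one of the agents. As in [1], the decisions themselves need not be broadcast.

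**Definition 1 (Privacy).** An algorithm is *$\varepsilon$-private* on a random network if
$$\mathbb P_F[\Pi\in\Upsilon]\le e^\varepsilon\,\mathbb P_{F'}[\Pi\in\Upsilon]$$
for all measurable $\Upsilon$ and all cost arrays $F,F'$ that differ in one function $f_i^t$. The probability is over the coins and the links. The algorithm is *fully $\varepsilon$-private* if this holds for all pairs $F,F'$.

## IV. Problem Formulation and Algorithm Description

**Assumption 1.** The costs are convex, $1$-Lipschitz on $\mathbb R^d$, and fixed in advance.

For Lipschitz constant $L$ and comparator radius $r$, the regret bounds under this assumption scale by $Lr$.

**Definition 2 (Uncertain Network).** Let link $(i,j)$ be present in round $t$ with probability $q_{ij}(t)$, independently over $i,j,t$. The network is *$p$-uncertain* if, for every $t$:

1. the links with $q_{ij}(t)=1$ form a strongly connected graph on all agents;
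2. the links with $p\le q_{ij}(t)\le1-p$ form a connected graph on all agents when directions are ignored.

Both sets of links may change arbitrarily with $t$, and the agents do not know them. Call an algorithm *admissible* if it is $\varepsilon$-private on every $p$-uncertain network. Let $\mathcal R^*$ be the infimum, over admissible algorithms, of the supremum of $\overline{\mathcal R}_j$ over agents, $p$-uncertain networks, and costs satisfying Assumption 1.

Our algorithm uses the parameters
$$\kappa=\Big\lceil\frac{\ln(3T/\varepsilon)}{n^2}\Big\rceil,\quad m=\Big\lceil\frac{4\kappa n^2}{p}\Big\rceil,\quad b=\lceil\log_2(4nd^2T^2)\rceil,\quad B=\Big\lceil\frac{20n^2d^2b}{p}\Big\rceil,$$
$$t_0=4m+4nB,\qquad N=\lceil T/(4nB)\rceil,\qquad \lambda=2\sqrt{NB}+2B .$$

*Publishing.* In odd rounds every agent broadcasts a fixed symbol and records the parity of $d_i^{\rm out}(t)+d_i^{\rm in}(t)$. Even rounds carry data. An item *published* at the end of an even round $t$ is broadcast, with an identifying tag, by all its holders in rounds $t+2,t+4,\dots,t+2n$. By strong connectivity, it reaches everyone by the end of round $t+2n$. Until then, recipients only forward it.

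*Key generation.* Fix $c_1,\dots,c_m\in\mathbb F_2^{(n-1)\kappa}$ such that
$$\#\{s:\langle\alpha,c_s\rangle=1\}\ge m/4\quad\text{for every }\alpha\ne0. \tag{1}$$
Such vectors exist: by Hoeffding's inequality, a uniform choice fails with probability at most $2^{(n-1)\kappa}e^{-m/8}<1$.

Time is divided into *sessions* of $2m$ rounds. Let $\beta_{is}$ be the parity recorded by agent $i$ in the $s$-th odd round of a session. Agent $i$ computes
$$Z_i=\sum_{s=1}^m\beta_{is}c_s=(Z_{i,1},\dots,Z_{i,n-1}),\qquad Z_{i,j}\in\mathbb F_2^\kappa .$$
Every link is counted twice, so $\sum_iZ_i=0$.

At the end of the session, agent $n$ draws $K\in\mathbb F_2^\kappa$ uniformly. For each $j<n$, agent $n$ publishes $Z_{n,j}+K$, and each agent $i\notin\{j,n\}$ publishes $Z_{i,j}$. Agent $j$ adds these to its unpublished $Z_{j,j}$ and obtains $K$. Successive sessions yield a common key string. Each key bit is assigned in advance to at most one token or pad below.

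*Learning.* The agents play $\mathbf0$ in the first $t_0$ rounds. The remaining rounds form blocks of length $2n$, given alternately to two separate copies of one procedure, as in [13]. A block of a copy is a *stage*, and $B$ consecutive stages form an *epoch*. Anything published after a stage is available at the next stage of the same copy.

Each copy keeps a common anchor $\mathbf a\in\mathcal B$ and a matrix $M$, initially $\mathbf 0$ and $\lambda I$. Both are constant within an epoch. Let $\phi_{ik}$ be the average of agent $i$'s costs in stage $k\in\{1,\dots,B\}$ of the epoch. Agent $i$ computes a subgradient $\mathbf g_{ik}\in\partial\phi_{ik}(\mathbf a)$ by a fixed rule.

In each epoch, agent $i$ has an *alarm* for each coordinate $\ell$ and sign $\sigma=\pm1$. The alarm has a fresh private threshold $U$, uniform on $[0,B]$, and a *token* of $b$ key bits. It rings at most once, after the first stage $k$ with
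$$\sum_{s\le k}\max\{\sigma g_{is}^\ell,0\}>U .$$
After every stage, the agent publishes one $b$-bit word per alarm. The word is the token if the alarm rings then, and a fresh uniform *decoy* otherwise. Let $A_k(i,\ell,\sigma)$ indicate that the token has appeared among this alarm's words before stage $k$. Throughout stage $k$, all agents play
$$\mathbf x_k=\mathbf a-2M^{-1}\widehat{\mathbf S}_k,\qquad \widehat S_k^\ell=\frac Bn\sum_{i,\sigma}\sigma A_k(i,\ell,\sigma). \tag{2}$$

Agent $i$ also takes $\mathbf g'_{ik}\in\partial\phi_{ik}(\mathbf x_k)$ and sets $\mathbf v_{ik}=(\mathbf g'_{ik}-\mathbf g_{ik})/2$. At the end of the epoch it forms
$$\sum_k(\mathbf g_{ik}+\mathbf v_{ik})\quad\text{and}\quad\sum_k\mathbf v_{ik}\mathbf v_{ik}^{\mathsf T},$$
and rounds each entry to the nearest multiple of $1/(dT)$. The entries lie in $[-B,B]$, and learning starts only if $B\le T$, so each entry fits in $b$ bits. The agent publishes them under a one-time pad of key bits.

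Let $\mathbf h$ be the mean of the $n$ rounded vectors. Let $\widetilde Q$ be the mean of the rounded matrices plus $I/(2T)$. The next epoch uses
$$M'=M+\widetilde Q,\qquad \mathbf a'=\arg\min_{\mathbf x\in\mathcal B}\Big\{\langle\mathbf h,\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf a\|_{M'}^2\Big\}. \tag{3}$$

Random thresholds are familiar from lazy online algorithms [14], and (3) is an online Newton step [15]. Their roles here are as follows. The tokens let an agent report promptly while spending key only once per alarm. The factor $2$ in (2) earns back the cost of moving the anchor rarely. The vectors $\mathbf v_{ik}$ measure the error of linearizing at the anchor, and they also supply curvature that pays for this error.

## V. Main Results

**Theorem 1 (Privacy).** Under Assumption 1, the algorithm is fully $\varepsilon$-private on every $p$-uncertain network.

**Theorem 2 (Regret).** Under Assumption 1, on every $p$-uncertain network, every agent has
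$$\overline{\mathcal R}_j\le4n^{3/2}\sqrt T+\frac{20n}{p}\ln\frac1\varepsilon+O\Big(\frac{n^6d^6}{p^2}\ln^3(ndT)\Big).$$

**Theorem 3 (Optimality).** We have
$$\mathcal R^*\ge\tfrac1{13}\min\{nT,\ n^{3/2}\sqrt T\}, \tag{4}$$
$$\mathcal R^*\ge\frac{n-1}{2}\,\tau^*,\qquad \tau^*=\min\Big\{T,\Big\lfloor\frac1{5p}\ln\frac{p}{2n\varepsilon}\Big\rfloor\Big\}. \tag{5}$$
Consequently, for $T\ge(nd/p)^{13}$ and all $\varepsilon\in(0,1]$,
$$\mathcal R^*=\Theta\Big(\min\Big\{nT,\ n^{3/2}\sqrt T+\frac np\ln\frac1\varepsilon\Big\}\Big). \tag{6}$$

**Theorem 4 (Necessity).** Change the model in any one of the following ways:

(a) the agents are not told their out-degrees;

(b) the transcript also contains the graphs;

(c) the links are drawn once, so that $\mathcal G(t)=\mathcal G(1)$ for all $t$.

Then $\mathcal R^*\ge\frac1{52}\min\{nT,1/\varepsilon\}$. In cases (a) and (b), an algorithm that is fully $\varepsilon$-private on every $p$-uncertain network has worst-case regret at least $e^{-\varepsilon}(n-1)T$.

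Case (b) covers every algorithm that is private for each fixed graph sequence, which is the kind of guarantee sought in [1]. A logarithmic price therefore requires some assumption beyond those of [1].

The last theorem treats strongly convex costs and noisy subgradients. It is stated on a ball because no function is both Lipschitz and strongly convex on $\mathbb R^d$.

**Theorem 5 (Strong convexity).** Restrict decisions to $\mathcal B$. Let the costs be fixed in advance, $1$-Lipschitz and $\mu$-strongly convex on $\mathcal B$, with $0<\mu\le1/2$. There is an algorithm that, on every $p$-uncertain network, is fully $\varepsilon$-private and has
$$\overline{\mathcal R}_j\le\frac{20n}p\ln\frac1\varepsilon+O\Big(\frac{n^4d^2}{\mu p}\ln(2T)\Big).$$
It needs only unbiased subgradient estimates of norm at most $1$ at its decisions, generated with fresh independent noise. Every admissible algorithm has worst-case regret at least $\mu n\tau^*/9$ on this class.

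*Remark 1.* Theorems 1 and 2 extend by averaging to mixtures of $p$-uncertain networks. For example, the links may be independent only given the agents' motion. The eavesdropper may also measure every link in every round with independent error probability $\gamma\in(0,1/2]$. By Bayes' rule, the network is $p\gamma$-uncertain given these measurements, so it suffices to run the algorithm with $p\gamma$ in place of $p$.

*Remark 2.* Labels and $n$ can be acquired in $n$ preliminary rounds, as in [16]. The agents flood random real labels. After round $t$ each holds at least $\min\{n,t+1\}$ labels, so round $n$ is the first round $t$ after which it holds at most $t$. This step does not involve the costs and adds at most $n^2$ to the regret.

## VI. Performance Analysis

### A. Privacy Analysis

We first check that the key arrives in time.

**Lemma 1.** For every integer $t\ge0$, at least $pt/(10n^2)$ key bits are known to all agents by the end of round $4m+t$. In particular, every epoch has its key bits before it starts.

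*Proof:* The key of session $s$ is known by round $2ms+2n\le2m(s+1)$. So by round $4m+t$, the keys of at least $\lfloor1+t/(2m)\rfloor\ge t/(2m)$ sessions are known. The first claim follows from $m\le5\kappa n^2/p$.

One epoch of one copy uses $n(3d+d^2)b\le4nd^2b$ bits. The $e$-th epochs of both copies start after round $4m+4nBe$. By then at least $2pBe/(5n)\ge8nd^2be$ bits are known. ∎

The next lemma adapts the use of linear codes for removing bias [17] to shares of zero. Put $\delta=\varepsilon/(3T)$ and
$$H=\Big\{z\in\big(\mathbb F_2^{(n-1)\kappa}\big)^n:\ \sum_iz_i=0\Big\}.$$

**Lemma 2.** In each session, $Z=(Z_1,\dots,Z_n)$ satisfies $\big||H|\,\mathbb P[Z=z]-1\big|\le\delta$ for every $z\in H$.

*Proof:* The characters of $H$ are $\chi_\alpha(z)=(-1)^{\sum_i\langle\alpha_i,z_i\rangle}$ with $\alpha_n=0$. Let $t_s$ be the $s$-th odd round of the session. A link $(i,j)$ present in that round adds $c_s$ to both $Z_i$ and $Z_j$. By independence,
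$$\mathbb E\chi_\alpha(Z)=\prod_{s=1}^m\ \prod_{(i,j):\,\langle\alpha_i+\alpha_j,c_s\rangle=1}\big(1-2q_{ij}(t_s)\big).$$

Let $\alpha\neq0$. By (1), the set $\{i:\langle\alpha_i,c_s\rangle=1\}$ is nonempty for at least $m/4$ values of $s$, and it never contains $n$. For each such $s$, some link with probability in $[p,1-p]$ joins this set to its complement. Hence
$$|\mathbb E\chi_\alpha(Z)|\le(1-2p)^{m/4}\le e^{-pm/2}\le e^{-2\kappa n^2}.$$
Since $|H|=2^{\kappa(n-1)^2}\le e^{\kappa n^2}$, Fourier inversion bounds the relative error by $e^{-\kappa n^2}\le\delta$. ∎

**Lemma 3.** Let $W$ be the list of alarm words and padded summaries published by round $T$. If the key string is uniform, then $W$ is a uniform string of fixed length, for every cost array.

*Proof:* The two copies use disjoint key bits and coins, so consider one epoch of one copy. Condition on all randomness of its earlier epochs and on the thresholds of this epoch.

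The anchor is now fixed, and so are the $\mathbf g_{ik}$ and the ringing times. In particular, these times do not depend on the current tokens or decoys. Each alarm word is a fresh decoy or a token sent only once. The alarm words are therefore independent and uniform. The summaries are covered by pads independent of everything that determines the summaries and the alarm words. Induction over epochs completes the proof. ∎

*Proof of Theorem 1:* For a fixed session key, the items published in that session are a bijective image of $Z\in H$ in $\mathbb F_2^{\kappa(n-1)^2}$. Indeed, the unpublished pieces $Z_{j,j}$ are determined by $\sum_iZ_i=0$. By Lemma 2, the joint law of these items and the session key is pointwise within a factor $1\pm\delta$ of uniform.

Let $Y$ and $K$ collect the items and keys of all sessions that end by round $T$, with ranges $\mathcal Y$ and $\mathcal K$. These sessions are independent, and there are at most $T$ of them. Given $K$, the list $W$ is independent of $Y$. Writing $\mathcal W$ for its range, Lemma 3 gives
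$$\mathbb P_F[Y=y,W=w]=\sum_{k\in\mathcal K}\mathbb P[Y=y,K=k]\,\mathbb P_F[W=w\mid K=k]\in\frac{\big[(1-\delta)^T,(1+\delta)^T\big]}{|\mathcal Y||\mathcal W|}.$$
For any two cost arrays, the ratio of these probabilities is at most $\big(\frac{1+\delta}{1-\delta}\big)^T\le e^{3\delta T}=e^\varepsilon$.

Finally, $\Pi$ is a fixed function of $(Y,W)$ and the graphs of the even rounds. Those graphs are independent of $(Y,W)$, and their law does not depend on the costs. The same ratio bound therefore holds for $\Pi$. ∎

### B. Expected Regret Analysis

Call a run *ideal* if $A_k(i,\ell,\sigma)$ is replaced by the indicator that the alarm really rang before stage $k$. Decisions in the ideal run do not depend on the key. We extend the costs by zero so that each copy completes $N$ epochs.

Fix $\mathbf u\in\mathcal B$. For one epoch, define
$$\mathbf S=\frac1n\sum_{i,k}\mathbf g_{ik},\qquad \mathbf V=\frac1n\sum_{i,k}\mathbf v_{ik},\qquad Q=\frac1n\sum_{i,k}\mathbf v_{ik}\mathbf v_{ik}^{\mathsf T},$$
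$$\omega=\operatorname{tr}(M^{-1}Q),\qquad \rho=\frac1n\sum_{i,k}\big(\phi_{ik}(\mathbf x_k)-\phi_{ik}(\mathbf u)\big).$$
The rounding rule, the bound $\|\mathbf v_{ik}\|\le1$, and (2) give
$$\|\mathbf h-\mathbf S-\mathbf V\|\le\frac1T,\qquad Q\preceq\widetilde Q\preceq Q+\frac IT\preceq\lambda I\preceq M,\qquad\|\widehat{\mathbf S}_k\|^2\le dB^2. \tag{7}$$

**Lemma 4.** In each epoch of the ideal run,
$$\mathbb E\rho\le\mathbb E\Big[\tfrac12\|\mathbf a-\mathbf u\|_M^2-\tfrac12\|\mathbf a'-\mathbf u\|_{M'}^2+6dB^2\omega\Big]+\frac{2B}\lambda+\frac6T .$$

*Proof:* Condition on the history before the epoch. Put $\mathbf w=\mathbf u-\mathbf a$ and $\mathbf y_k=\mathbf x_k-\mathbf a$, and drop the indices $i,k$ for the moment.

The subgradients $\mathbf g$ at $\mathbf a$ and $\mathbf g+2\mathbf v$ at $\mathbf x$ give two bounds:
$$\phi(\mathbf x)-\phi(\mathbf u)\le\langle\mathbf g+2\mathbf v,\mathbf y\rangle-\langle\mathbf g,\mathbf w\rangle,\qquad \phi(\mathbf x)-\phi(\mathbf u)\le\langle\mathbf g+2\mathbf v,\mathbf y-\mathbf w\rangle .$$
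The smaller right-hand side equals $\langle\mathbf g+2\mathbf v,\mathbf y\rangle-\langle\mathbf g+\mathbf v,\mathbf w\rangle-|\langle\mathbf v,\mathbf w\rangle|$. As $|\langle\mathbf v,\mathbf w\rangle|\le2$, we have $|\langle\mathbf v,\mathbf w\rangle|\ge\langle\mathbf v,\mathbf w\rangle^2/2$. With $\bar{\mathbf g}_k=\frac1n\sum_i\mathbf g_{ik}$, summation gives
$$\rho\le\sum_k\langle\bar{\mathbf g}_k,\mathbf y_k\rangle+\frac2n\sum_{i,k}\langle\mathbf v_{ik},\mathbf y_k\rangle+\Big(\langle\mathbf S+\mathbf V,\mathbf a-\mathbf u\rangle-\tfrac12\|\mathbf a-\mathbf u\|_Q^2\Big). \tag{8}$$
We bound the three terms in turn.

The $\mathbf g_{ik}$ are fixed by the conditioning, since the costs are fixed in advance. Uniformity of the thresholds gives $\mathbb E\widehat{\mathbf S}_k=\sum_{s<k}\bar{\mathbf g}_s$. Hence
$$\mathbb E\sum_k\langle\bar{\mathbf g}_k,\mathbf y_k\rangle=-\|\mathbf S\|_{M^{-1}}^2+\sum_k\|\bar{\mathbf g}_k\|_{M^{-1}}^2\le-\|\mathbf S\|_{M^{-1}}^2+\frac B\lambda. \tag{9}$$

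By (7),
$$2\langle\mathbf v_{ik},\mathbf y_k\rangle\le4\|\mathbf v_{ik}\|_{M^{-1}}\|\widehat{\mathbf S}_k\|_{M^{-1}}\le4dB^2\|\mathbf v_{ik}\|_{M^{-1}}^2+\frac1\lambda .$$
So the second term of (8) is at most $4dB^2\omega+B/\lambda$.

The optimality condition for (3) is $\langle\mathbf h+M'(\mathbf a'-\mathbf a),\mathbf u-\mathbf a'\rangle\ge0$. With Young's inequality and $M'\succeq M$, it yields
$$\langle\mathbf h,\mathbf a-\mathbf u\rangle\le\tfrac12\|\mathbf a-\mathbf u\|_{M'}^2-\tfrac12\|\mathbf a'-\mathbf u\|_{M'}^2+\tfrac12\|\mathbf h\|_{M^{-1}}^2 .$$
Cauchy–Schwarz gives $\|\mathbf V\|_{M^{-1}}^2\le B\omega$. Together with (7), this implies
$$\tfrac12\|\mathbf h\|_{M^{-1}}^2\le\|\mathbf S\|_{M^{-1}}^2+2B\omega+\frac2T .$$
Replacing $\mathbf h$ by $\mathbf S+\mathbf V$ in the inner product costs at most $2/T$. Replacing $\widetilde Q$ by $Q$ in $\frac12\|\mathbf a-\mathbf u\|^2_{M+\widetilde Q}$ also costs at most $2/T$. So the third term of (8) is at most
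$$\tfrac12\|\mathbf a-\mathbf u\|_M^2-\tfrac12\|\mathbf a'-\mathbf u\|_{M'}^2+\|\mathbf S\|_{M^{-1}}^2+2B\omega+\frac6T .$$
The term $\|\mathbf S\|_{M^{-1}}^2$ cancels against (9), and the lemma follows. ∎

*Proof of Theorem 2:* The first $t_0$ rounds contribute at most
$$nt_0\le\frac{20n}p\Big(\ln\frac{3T}\varepsilon+n^2\Big)+4n^2B. \tag{10}$$
This proves the theorem if $t_0\ge T$, so suppose $t_0<T$.

By (7), the eigenvalues of $M^{-1}\widetilde Q$ lie in $[0,1]$, where $z\le2\ln(1+z)$. Thus $\omega\le2\ln(\det M'/\det M)$. The final matrix is at most $\lambda(1+N)I$, so the values of $\omega$ sum to at most $2d\ln(1+N)$.

Now sum Lemma 4 over the epochs of one copy. Since $N\le T$ and $NB\le T/(4n)+B$,
$$\sum_{\rm epochs}\mathbb E\rho\le\frac\lambda2+\frac{2NB}\lambda+12d^2B^2\ln(1+N)+6\le\sqrt{T/n}+O\big(d^2B^2\ln(2T)\big).$$
An epoch contributes $2n^2\rho$ to the regret, and there are two copies. After round $t_0$, the ideal run therefore has expected regret at most
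$$4n^{3/2}\sqrt T+O\big(n^2d^2B^2\ln(2T)\big). \tag{11}$$

The real and ideal runs agree unless some decoy equals its alarm's token. At most $dT$ decoys are published, so this has probability at most $dT2^{-b}\le1/(4ndT)$. In both runs every decision has norm at most $1+2\sqrt d\,B/\lambda\le2d$. Their total costs thus differ by at most $4ndT$, and their expected regrets by at most $1$.

Adding (10) and (11) and using $B=O(n^2d^2p^{-1}\ln(ndT))$ completes the proof. ∎

### C. Lower Bounds

We use the following *base network*. The cycle $1\to2\to\dots\to n\to1$ is always present. Each link $(i+1,i)$, $1\le i<n$, has probability $p$, and there are no other links. This network is $p$-uncertain. Agent $n$ hears only agent $n-1$, and the only random link incident to it is $(n,n-1)$.

Let $\Pi_\tau$ be the transcript of the first $\tau$ rounds. The next lemma rests on the rectangle property of protocols, used for two-party privacy in [18].

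**Lemma 5.** Suppose that all information received by agent $n$ in the first $\tau$ rounds, other than its costs and coins, is a fixed function of the transcript so far. Let $F^+,F^-$ be cost arrays that agree at agent $n$, and let $\Delta$ be the total variation distance between their laws of $\Pi_\tau$. Then, for each $t\le\tau$, their laws of $\mathbf x_n(t)$ are at distance at most $\Delta$.

*Proof:* Let $\xi$ be the coins of agent $n$, and let $\xi'$ comprise all other coins and the links. These are independent. Reveal the transcript one entry at a time.

A message of agent $n$ is a function of $\xi$, its own costs and the earlier entries. Conditioning on it changes only the law of $\xi$, in the same way under $F^+$ and $F^-$. Any other entry is a function of $\xi'$, the costs and the earlier entries. Conditioning on it changes only the law of $\xi'$.

By induction, $\xi$ and $\xi'$ remain conditionally independent, and the conditional law of $\xi$ given $\Pi_\tau$ is the same under both arrays. So $\mathbf x_n(t)$ is obtained from $\Pi_\tau$ by the same Markov kernel, which cannot increase total variation. ∎

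For $\sigma=\pm1$, let $F^\sigma$ have $f_i^t(\mathbf x)=|x^1-\sigma|$ for $i<n$ and $t\le\tau$, with all other costs zero. The best fixed decision has cost zero, and $|x^1-1|+|x^1+1|\ge2$. Integrating this inequality against the common part of the two laws of $\mathbf x_n(t)$ shows that, under the hypothesis of Lemma 5,
$$\tfrac12\big(\overline{\mathcal R}_n(F^+)+\overline{\mathcal R}_n(F^-)\big)\ge(n-1)\,\tau\,(1-\Delta). \tag{12}$$

The two arrays differ in fewer than $n\tau$ functions. On any network where the algorithm is $\varepsilon$-private, their laws $P^\pm$ of $\Pi_\tau$ therefore satisfy
$$\mathrm{TV}(P^+,P^-)\le1-e^{-n\tau\varepsilon}\le n\tau\varepsilon. \tag{13}$$

In our model Lemma 5 does not apply directly, because the out-degree of agent $n$ reveals the states $z\in\{0,1\}^\tau$ of link $(n,n-1)$. It does apply conditionally on $z$, but privacy is not promised conditionally on $z$. The next lemma closes this gap by the inversion used to debias randomized response [19].

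**Lemma 6.** For an admissible algorithm on the base network, let $P_z^\sigma$ be the law of $\Pi_\tau$ under $F^\sigma$ given $z$. For every $z$,
$$\mathrm{TV}(P_z^+,P_z^-)\le n\tau\varepsilon\,(1-2p)^{-\tau}.$$

*Proof:* For $\pi\in\{p,1-p\}^\tau$, give link $(n,n-1)$ probability $\pi_t$ in round $t\le\tau$. The network remains $p$-uncertain, so its transcript laws
$$P_\pi^\sigma=\sum_z\mathrm{Ber}_\pi(z)\,P_z^\sigma$$
satisfy (13). Here $\mathrm{Ber}_\pi$ is the product Bernoulli law.

The point mass at $0$ on $\{0,1\}$ equals
$$\frac{(1-p)\,\mathrm{Ber}_p-p\,\mathrm{Ber}_{1-p}}{1-2p},$$
and exchanging the two laws gives the point mass at $1$. Taking tensor products, we obtain $P_z^\sigma=\sum_\pi\theta_{z,\pi}P_\pi^\sigma$. The coefficients do not depend on $\sigma$, and $\sum_\pi|\theta_{z,\pi}|=(1-2p)^{-\tau}$. The triangle inequality gives the claim. ∎

*Proof of Theorem 3:* For (5), we may assume $\tau=\tau^*\ge1$. Since $\tau\le e^{p\tau}/p$ and $(1-2p)^{-1}\le e^{4p}$, Lemma 6 gives
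$$\mathrm{TV}(P_z^+,P_z^-)\le\frac{n\varepsilon}p\,e^{5p\tau}\le\frac12 .$$
Apply (12) conditionally on each $z$, and average over $z$.

For (4) we use the usual delay construction (see [20]). Let $\nu=\lfloor n/2\rfloor$. Divide time into blocks of $\nu$ rounds, the last possibly shorter, with lengths $l_k$ and independent uniform signs $\sigma_k$. In block $k$, agents $1,\dots,\nu$ have cost $|x^1-\sigma_k|$ and the others have cost zero.

Every path from these agents to agent $n$ has at least $\nu$ links. The decisions of agent $n$ in block $k$ are thus independent of $\sigma_k$, and its expected total cost is at least $\nu T$. The best fixed decision costs $\nu(T-|X|)$, where $X=\sum_kl_k\sigma_k$. From $\mathbb EX^4\le3(\mathbb EX^2)^2$ and Hölder's inequality,
$$\mathbb E|X|\ge\sqrt{\tfrac13\textstyle\sum_kl_k^2}\ge\sqrt{\tfrac16\,T\min\{T,\nu\}} .$$
Since $\nu\ge n/3$, some choice of signs gives (4).

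For (6), let $T\ge(nd/p)^{13}$. The last term of Theorem 2 is then $O(\sqrt T)$, and playing $\mathbf 0$ in silence has regret at most $nT$. This gives the upper bound. If $\varepsilon\le(p/2n)^2$, then $\tau^*\ge\min\{T,\ln(1/\varepsilon)/(20p)\}$, and (4) and (5) give the lower bound. Otherwise $(n/p)\ln(1/\varepsilon)=O(\sqrt T)$, and (4) suffices. ∎

*Proof of Theorem 4:* Use the base network, frozen in case (c). In case (a), Lemma 5 applies directly, since agent $n$ receives only the messages of agent $n-1$. In case (b), it applies once the graphs are placed at the start of the transcript. In both cases $\Delta\le n\tau\varepsilon$ by (13).

In case (c), the state of link $(n,n-1)$ is a single bit. The proof of Lemma 6 then has one tensor factor, and it gives $\Delta\le n\tau\varepsilon/(1-2p)\le2n\tau\varepsilon$ conditionally on that bit.

If $\varepsilon\le1/(4n)$, take $\tau=\min\{T,\lfloor1/(4n\varepsilon)\rfloor\}$. Then $\Delta\le1/2$, and (12) gives regret at least $\min\{nT,1/\varepsilon\}/24$. If $\varepsilon>1/(4n)$, the proof of (4), which holds in all three cases, gives regret at least $n/13\ge1/(52\varepsilon)$.

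For full privacy in cases (a) and (b), use (12) with $\tau=T$ and $\Delta\le1-e^{-\varepsilon}$. ∎

### D. Strongly Convex Costs

*Proof of Theorem 5:* Keep the key generation and let $D=2n\lceil5n^2d/p\rceil$. Play $\mathbf0$ for $4m+D$ rounds. Then give blocks of $D$ rounds alternately to two copies of projected gradient descent, each with step size $1/(\mu k)$ in its $k$-th block.

After a block, each agent averages its subgradient estimates and rounds each coordinate to $\pm1$ randomly and without bias. It publishes these $d$ bits under a one-time pad. The copy then steps along the negative of the mean $\widehat{\mathbf g}_k$ of the $n$ sign vectors. The first claim of Lemma 1 supplies the $nd$ key bits per block in time. With a uniform key all padded words are uniform, so the proof of Theorem 1 applies.

On $\mu$-strongly convex smooth losses with gradients bounded by $G$, at most $T$ steps of this method have regret at most $G^2(1+\ln T)/(2\mu)$ [15, Theorem 1]. Apply this to the losses $\langle\widehat{\mathbf g}_k,\mathbf x\rangle+\frac\mu2\|\mathbf x-\mathbf x_k\|^2$, with $G=2\sqrt d$. By unbiasedness and strong convexity, the complete blocks contribute expected regret $O(nDd\ln(2T)/\mu)$. The initial rounds and a final incomplete block contribute at most $n(4m+3D)$. This proves the upper bound.

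For the lower bound, assume $\tau=\tau^*\ge1$, and let $\mathbf e_1$ be the first unit vector. In every round, give agents $i<n$ the cost $\frac\mu2\|\mathbf x-\sigma\mathbf e_1\|^2$ and agent $n$ the cost $\frac\mu2\|\mathbf x\|^2$. The regret of a decision $\mathbf x$ in one round is
$$\frac{n\mu}2\big\|\mathbf x-\sigma(1-1/n)\mathbf e_1\big\|^2\ge0,$$
and its sum over the two signs is at least $4n\mu/9$.

The law of $\Pi_\tau$ depends only on the costs of the first $\tau$ rounds, so (13) and Lemma 6 still hold. Given $z$, Lemma 5 shows that the two laws of $\mathbf x_n(t)$ are at distance at most $1/2$ for every $t\le\tau$. Averaging over $\sigma$ and $z$ gives regret at least $\mu n\tau/9$. ∎

## VII. Conclusion

On $p$-uncertain networks and against an outside eavesdropper, we have determined the minimax regret of private distributed online convex optimization up to absolute constants, for $T\ge(nd/p)^{13}$. In this model the multiplicative factor $1/\varepsilon^2$ of [1] becomes an additive term of order $(n/p)\log(1/\varepsilon)$, and no algorithm does better in the worst case. The improvement depends on the out-degree assumption: without it, the price is at least of order $\min\{nT,1/\varepsilon\}$ on the same networks.

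The guarantee does not protect the agents from one another, since they all learn the key. We have also not optimized the polynomial term in Theorem 2, so the minimax regret for short horizons remains open.
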